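# The Best Achievable PL Constant of Primal-Dual Actor-Critic with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the Polyak-Łojasiewicz (PL) constant of the dual problem in primal-dual actor-critic can be. Dong, Shen, Xu and Wang (2022) assume such a constant and leave open which value function approximations admit one. We optimize it over all dual parametrizations with bounded score and all regularizers with bias at most $\epsilon$. For every finite MDP and every linear critic of dimension $d$, the optimum is $d^{-2}$, up to factors polynomial in $\epsilon$ and $\ln(|\mathcal S||\mathcal A|)$. For nonlinear critics it is determined, up to a polynomial and a doubling of the width, by a margin of the critic class alone. The main step is a construction that satisfies the exact PL inequality on the whole parameter space. On a line of states, sine networks admit an inverse PL constant polynomial in the width and $\ln(|\mathcal S||\mathcal A|)$, while three ReLU neurons force the tabular value $|\mathcal S|^{2}$. We also show that exact PL can be exponentially more expensive than the absence of bad stationary points.

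## 1 Introduction

Primal-dual actor-critic (Dai et al., 2018) trains both of its components on the Lagrangian of the Bellman linear program. The critic is the primal variable. The actor and a weighting of the states form the dual variable, whose task is to put mass where the critic's Bellman residual is largest.

With nonlinear function approximation this problem is nonconvex-nonconcave. Dong et al. (2022) analyze it under bounded scores and a PL inequality with constant $\mu$ in the dual variable. Their stated bound depends on the dimension only through a logarithm, but it also contains $1/\mu$. They leave the verification of the PL condition for different critics as future work. How far any such guarantee can be improved thus depends on the largest $\mu$ that a dual architecture can provide.

In this paper, we answer this question sharply in $d$ for linear critics and up to a polynomial for nonlinear ones. Without a regularizer the condition holds only in a degenerate case, so we allow any regularizer of small bias. If the critic class contains a linear space of dimension $d$, then $\mu\le 9/(4d^2)$, whatever the MDP and the actor. For linear critics this order is attained. For a general class, $\mu$ can be made inverse polynomial when one fixed family of averages distinguishes the critics from each other. Conversely, every inverse polynomial $\mu$ yields such a family for critics of half the width.

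The difficulty lies in exactness. Analyses based on the envelope function need the PL inequality with no additive error, since this is what makes the envelope smooth. We prove that an actor whose near-stationary points are all near-optimal can exist even though every exact PL constant is exponentially small.

## 2 Related Works

| | Guarantee | Function class | Constant |
|---|---|---|---|
| (1) | Small gradient implies near-optimality | Tabular | Inverse polynomial in table size |
| (2) | Non-uniform PL | Tabular | Depends on the iterate |
| (3) | PL along the gradient flow | Linear | Depends on the trajectory |
| This work | Global PL, best over all actors | Linear | $\tilde\Theta(d^{-2})$ |
| This work | Global PL, best over all actors | Nonlinear | Polynomial in the margin |

*Table 1: (1) Agarwal et al. (2021); (2) Mei et al. (2020); (3) Chen et al. (2026). These three rows concern policy gradient objectives. The last two rows hold $\epsilon$ and the discount factor fixed.*

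**Minimax Optimization under the PL Condition.** Nouiehed et al. (2019) show that smoothness and one-sided PL give a smooth envelope. Yang et al. (2022) give single-loop stochastic algorithms for this class. Pan and Li (2026) prove that deterministic first-order methods must pay a factor linear in $1/\mu$. These works take $\mu$ as given.

**Landscapes of Policy Optimization.** Negative results are known for particular parametrizations. Softmax policy gradient can take exponential time (Li et al., 2023), and log-linear policies can fail on linearly realizable rewards (Mei et al., 2023). Labbi et al. (2026) treat the parametrization and regularizer as a design choice within a family built from $f$-divergences. A recent paper (arXiv:2612.38297, Theorem 3.5) shows that uniform gradient domination of a bounded objective is degenerate, and Proposition 3.1 is an instance of that observation. We know of no earlier bounds on the best global PL constant over all parametrizations and regularizers.

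**Techniques.** Abbe and Sandon (2020) emulate learning algorithms by gradient descent from a designed initialization, whereas PL must hold at every point. Our regularizer adapts the log barrier of Agarwal et al. (2021) to a moving sparse set. We keep that set small with the exponential shifts of Miller et al. (2015). A related gap between approximate optimization and exact optimization over a fixed range is known in mechanism design (Dughmi and Vondrák, 2011). The recurrence used for sine networks follows Chen et al. (2016).

## 3 Preliminaries

Consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$. Let $X=\mathcal S\times\mathcal A$ and $n=|X|\ge2$. Write $\operatorname{osc}f=\max f-\min f$, and let $\|\cdot\|$ be the Euclidean or operator norm. Define
$$BV(s,a)=\gamma\,\mathbb E[V(s')\mid s,a]-V(s).$$
The Bellman residual of a critic $V$ is $R+BV$. With $\rho(s,a)=\alpha(s)\pi(a\mid s)$, the one-step Lagrangian is
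$$(1-\gamma)\,\mathbb E\,V(s_0)+\langle\rho,R+BV\rangle .$$
The dual problem therefore sees the critic only through its residual.

**Proposition 3.1.** *Let $z\mapsto\rho_z$ be differentiable on $\mathbb R^{d_z}$. If $L(z)=\langle\rho_z,f\rangle$ satisfies $\frac12\|\nabla L\|^2\ge\mu(\sup L-L)$ everywhere for some $\mu>0$, then $L$ is constant.*

*Proof.* Let $z_t$ minimize $L(z)+t\|z\|^2$. As $t\downarrow0$, we have $L(z_t)\to\inf L$ and $\|\nabla L(z_t)\|=2t\|z_t\|\le2\sqrt{t\operatorname{osc}f}\to0$. Hence $\inf L=\sup L$. ∎

We therefore allow a dual regularizer.

**Definition 3.1 (Dual design).** A *dual design* consists of a $C^1$ family of positive distributions $\rho_z$ on $X$, indexed by $z\in\mathbb R^{d_z}$, with $\|\nabla_z\ln\rho_z(x)\|\le1$, and a $C^1$ function $\Omega\ge0$. Put
$$L_f(z)=\langle\rho_z,f\rangle-\Omega(z).$$
The design is *$(\mu,\epsilon)$-PL* for a class $\mathcal F\subseteq\mathbb R^X$ if, for every $f\in\mathcal F$, the maximum $L_f^\star$ is attained and
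$$L_f^\star\ge\max f-\epsilon,\qquad \tfrac12\|\nabla L_f(z)\|^2\ge\mu\,(L_f^\star-L_f(z))\quad\text{for all }z.$$
Let $\mu^\star(\mathcal F,\epsilon)$ be the supremum of such $\mu$ over all designs.

The first inequality says that the envelope is within $\epsilon$ of the envelope for an unrestricted dual variable. The score bound fixes the scale of $z$. We let $\alpha$ and $\pi$ share parameters, which includes the case of separate parameters.

**Definition 3.2 (Probes and margin).** A *probe* on a finite set is a distribution $\nu$ together with vectors $\sigma(x)\in\mathbb R^m$ satisfying $\|\sigma(x)\|\le1$ and $\mathbb E_\nu\sigma=0$. It measures $Ag=\mathbb E_\nu[g\sigma]$. It *$(r,b)$-separates* $\mathcal F$ if $\|A(f-g)\|\ge b$ whenever $f,g\in\mathcal F$ and $\operatorname{osc}(f-g)>r$. The *margin* of a critic class $\mathcal V\subseteq\mathbb R^{\mathcal S}$ is
$$\beta(\mathcal V)=\sup_{\text{probes on }\mathcal S}\ \inf_{V\in\mathcal V\text{ nonconstant}}\frac{\|AV\|}{\operatorname{osc}V}.$$

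The margin does not depend on the rewards or transitions. For a subset $U$, the *uniform probe* takes $\nu$ uniform on $U$ and $\sigma(x)=\mathbf e_x-\mathbf 1/|U|$. It satisfies
$$\|Ag\|\ge\max_{x\in U}|g(x)-\mathbb E_\nu g|\,/\,|U|.\tag{1}$$

## 4 A PL Dual Design for Actor-Critic Methods

Algorithm 1 builds a design from a probe. It uses two fixed smooth cutoffs.

- The first is $\Pi(y)=\psi(\|y\|)\,y/(4\|y\|)$. Here $\psi$ is concave, equals $t$ on $[0,1]$, and is constant on $[2,\infty)$. Thus $\|\Pi\|\le1/2$ and $\|D\Pi\|\le1/4$.
- The second is $\zeta:[0,\infty)\to[0,1]$, with $\zeta=1$ on $[0,10]$, $\zeta=0$ on $[20,\infty)$, and $|\zeta'|\le1$.

> **Algorithm 1: Construction of the dual design**
>
> **Input:** a class $\mathcal F$, an accuracy $\epsilon$, and a probe $(\nu,\sigma)$ of dimension $m\le b^{-2}$ that $(r,b)$-separates $\mathcal F$, where $r=\epsilon/(4\ln 2n)$.
>
> 1. For a large absolute constant $C_0$, set $H=\lceil C_0\ln(n/(b\epsilon))\rceil$, $k=mH$, $\eta=\epsilon/4$, $\kappa=\epsilon b^2/H^4$ and $\lambda=\kappa/(4kH)$.
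> 2. Choose a bonus $h:X\to[0,\epsilon/4]$ and gates $\chi_x:\mathbb R^m\to[0,1]$ by Lemma A.3.
> 3. Choose unit vectors $\phi(x)$ of dimension $O(\lambda^{-2}\ln n)$ with $|\langle\phi(x),\phi(x')\rangle|\le\lambda/4$ for $x\ne x'$.
> 4. Set $W(y)=H\sum_x\chi_x(y)\phi(x)$ and $\Lambda(\theta)=\ln\sum_xe^{\langle\theta,\phi(x)\rangle}$.
> 5. Set $q_y(x)=\nu(x)(1+\langle\Pi(y),\sigma(x)\rangle)$ and $p_\theta(x)=e^{\langle\theta,\phi(x)\rangle-\Lambda(\theta)}$.
>
> **Output:** for $z=(y,\theta)$, the distribution $\rho_z=\eta q_y+(1-\eta)p_\theta$ and
> $$\Omega(z)=\frac\eta8\|y\|^2+(1-\eta)\Big[\frac\epsilon2-\langle p_\theta,h\rangle+\kappa\Lambda(\theta)+\frac\lambda2\big\|\theta-\zeta(\lambda\|\theta\|)W(y)\big\|^2\Big].$$

Normalized random sign vectors satisfy line 3, by Hoeffding's inequality and a union bound.

The component $q_y$ reads the residual: its part of the objective is maximized at $y=Af$. The gates turn this reading into a list of at most $k$ candidate maximizers. The last term of $\Omega$ pulls the log-linear component $p_\theta$ toward that list.

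The reading identifies $f$ only approximately, and $f$ may have a huge number of near-maximizers. The bonus resolves this. For every $f\in\mathcal F$ at once, the exact maximizer of $f+h$ lies on a short list determined by the approximate reading.

## 5 Analysis of the PL Constant

We first fix the scale and the type of critic class.

**Assumption 5.1 (Normalization).** $\operatorname{osc}R\le1/8$ and $0<\epsilon\le1/8$.

**Assumption 5.2 (Linear output layer).** $\mathcal V$ is closed under multiplication by real scalars and has a nonconstant member.

We require PL on the residual class
$$\mathcal F_{\mathcal V}=\{R+BV:\ V\in\mathcal V,\ \operatorname{osc}(BV)\le3/4\}.$$
It covers every critic with $\operatorname{osc}V\le3/8$. Below, $\tilde O$ and $\tilde\Omega$ hide powers of the logarithms of $n$ and of the displayed parameters.

**Theorem 5.1 (Nonlinear critics).** *Under Assumptions 5.1 and 5.2, for every finite MDP,*
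$$\tilde\Omega\Big(\epsilon^{10}(1-\gamma)^8\,\beta(\mathcal V-\mathcal V)^8\Big)\ \le\ \mu^\star(\mathcal F_{\mathcal V},\epsilon)\ \le\ \frac{9\,\beta(\mathcal V)^2}{(1-\gamma)^2}.$$

A difference of two networks of width $w$ is a network of width $2w$. So, for fixed $\epsilon$ and $\gamma$, an architecture admits $1/\mu=\operatorname{poly}(w,\ln n)$ at all widths if and only if $1/\beta=\operatorname{poly}(w,\ln n)$ at all widths. For linear critics the exponent can be determined.

**Theorem 5.2 (Linear critics).** *Under Assumptions 5.1 and 5.2, suppose that $\mathcal V$ contains a linear space of dimension $d$ modulo constants. Then every $(\mu,\epsilon)$-PL design for $\mathcal F_{\mathcal V}$ with $\mu>0$ has*
$$\mu\le\frac{9}{4d^2}\qquad\text{and}\qquad d_z\ge d .$$
*If $\mathcal V$ equals that space, there is a design with $d_z\le d+1$, with $O(1)$-Lipschitz $\nabla L_f$, and with $\mu\ge c\,\epsilon^5/(d^2\ln^3 2n)$ for an absolute $c>0$.*

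Both parts hold for every MDP and every feature map. In particular, $w$ neurons that are linearly independent modulo constants force $1/\mu\ge4w^2/9$. A bound containing $1/\mu$ therefore cannot be logarithmic in the critic's width.

The construction behind Theorem 5.1 needs no algebraic or smooth structure on the class.

**Theorem 5.3 (General residual classes).** *Let $0<\epsilon\le1/8$ and $0<b\le1$. Suppose that $\operatorname{osc}f\le1$ on $\mathcal F$ and that some probe $(\epsilon/(4\ln2n),b)$-separates $\mathcal F$. Then $\mathcal F$ has a $(\mu,\epsilon)$-PL design with*
$$\mu=\tilde\Omega(\epsilon^2b^8),\qquad d_z=\tilde O(\epsilon^{-2}b^{-8}),$$
*and every $\nabla L_f$ is $\tilde O(b^{-3})$-Lipschitz.*

Suppose that a critic $V_\omega$ and its first two derivatives in $\omega$ are bounded, and that its residuals lie in $\mathcal F$. The regularized Lagrangian is then jointly smooth and PL in $z$. Single transitions from $\rho_z$, together with an initial state, give unbiased gradients of bounded variance. These are the hypotheses of Yang et al. (2022), and for a given $b$ their constants depend on $n$ only through $\ln n$.

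We sketch the proofs here and give them in full in the appendix.

*Proof sketch.* For the upper bounds on $\mu$, let $z_0$ be the optimal dual parameter for the zero critic. The distribution $\rho_{z_0}$ and its scores form a probe. For any other critic, the dual gradient at $z_0$ is exactly the measurement of $BV$ by this probe. The PL inequality forces that measurement to be large, and a trace computation gives the factor $d^{-2}$.

For the construction, consider any point with small gradient. We first show that the actor exerts only a weak force on $y$, so that $y\approx Af$. The gate of the exact maximizer of $f+h$ is therefore open. This implies
$$f(x)+h(x)-\langle p_\theta,f+h\rangle-\kappa\le0\quad\text{for all }x.$$
These quantities are the coefficients of the actor's Hessian, so $L_f$ is locally strongly concave wherever its gradient is small. A connectedness argument then gives a unique critical point, and a growth estimate gives the global inequality. ∎

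**Extension to Families of MDPs.** In Theorem 5.3, $\mathcal F$ may collect the residuals of many MDPs, and one design then serves them all. It is natural to ask whether the probe only needs to locate a near-maximizer of $f$, rather than approximate $f$. That suffices to remove bad stationary points in the following example, but it does not suffice for PL.

**Theorem 5.4 (The cost of exactness).** *Let $0<\xi\le1/8$ and $N=2^j\ge1+8/\xi$. There is a class $\mathcal G$ of $[0,1]$-valued rewards for one-state MDPs with $N+j+1$ actions such that:*

1. *For some design with $\operatorname{poly}(j/\xi)$ parameters and smoothness, every $f\in\mathcal G$ and every $z$ with $\|\nabla L_f(z)\|\le1/\operatorname{poly}(j/\xi)$ satisfy $\langle\rho_z,f\rangle\ge\max f-2\xi$.*
2. *$\mu^\star(\mathcal G,1/8)\le2/(\xi(N-1)^2)$.*

## 6 Examples

Let $\mathcal S=\{1,\dots,N\}$ with $N\ge2$, and let the MDP be arbitrary. Consider two-layer critics
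$$V(s)=\sum_{i\le w}a_i\operatorname{act}(\vartheta_is+c_i)$$
with real parameters.

**Proposition 6.1.** *For the ReLU activation and $w\ge3$, the margin is at most $1/N$. For the sine activation, it is at least $c/(w^{10}\ln N)$ for an absolute $c>0$.*

Fix $\epsilon$ and $\gamma$. For ReLU critics, Theorem 5.1 and the tabular case of Theorem 5.2 give $\mu^\star=\tilde\Theta(N^{-2})$. Three neurons are as costly as a lookup table. For sine critics, $1/\mu^\star\le\operatorname{poly}(w,\ln n)$, although sine neurons also span all of $\mathbb R^N$.

## 7 Conclusion and Future Works

We determined which critics admit a useful dual PL constant. The best constant is $\tilde\Theta(d^{-2})$ for every linear critic at fixed accuracy. For nonlinear critics it is polynomially related to the margin.

The nonlinear exponents $2$ and $8$ do not match, and closing this gap is open. Our designs use knowledge of the residual class and share parameters between $\alpha$ and $\pi$. We do not claim that they can be evaluated efficiently. Multi-step Lagrangians and factorized multi-agent policies also remain to be studied.

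## A Notations and auxiliary Lemmas

### A.1 Notations

The letters $C$ and $c$ denote positive absolute constants that do not depend on $C_0$. Probes annihilate constants, so $\|Ag\|\le\frac12\operatorname{osc}g$. Evaluating $BV$ at a maximizer and a minimizer of $V$ gives the first inequality in
$$(1-\gamma)\operatorname{osc}V\le\operatorname{osc}(BV)\le2\operatorname{osc}V.\tag{2}$$
The second is immediate.

### A.2 Proof of Lemma A.1

**Lemma A.1.** *Let $L$ be $C^2$ on a Euclidean space, with $L(z)\to-\infty$ as $\|z\|\to\infty$. Let $a,\delta>0$, and suppose $\nabla^2L\preceq-aI$ on $K=\{\|\nabla L\|\le\delta\}$. Then $\max L-L\le\|\nabla L\|^2/(2a)$ on $K$.*

*Proof.* Each trajectory of $\dot z=\nabla L(z)$ stays in a compact superlevel set and has $\int\|\nabla L\|^2dt<\infty$. It therefore enters $K$. On $K$ we have $\frac{d}{dt}\|\nabla L\|^2\le-2a\|\nabla L\|^2$. So the trajectory remains in $K$ and converges to a critical point. If it starts at $z\in K$, it gains at most $\|\nabla L(z)\|^2/(2a)$ in value.

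Every critical point is a nondegenerate local maximum, so its basin of attraction is open. The basins partition a connected space. Hence there is only one critical point, and it is the global maximizer. ∎

### A.3 Proof of Lemma A.2

**Lemma A.2.**

1. *Suppose $\operatorname{osc}f\le1$ on $\mathcal F$ and $b\le1$. If a probe $(r,b)$-separates $\mathcal F$, then a probe of dimension $1\le m\le2/b^2$ $(r,b/\sqrt2)$-separates it.*
2. *For each probe $A$ on $\mathcal S$, there is a probe $A'$ on $X$ with $A'BV=(1-\gamma)AV$ for all $V$.*
3. *For each probe $A$ on $X$, there is a probe $A'$ on $\mathcal S$ with $A'V=\frac12ABV$ for all $V$.*

*Proof.* (1) The matrix $\mathbb E_\nu\sigma\sigma^\top$ has trace at most $1$. Project $\sigma$ onto the eigenvectors with eigenvalue at least $b^2/2$, using $\sigma=0\in\mathbb R$ if there are none. Since $\operatorname{Var}_\nu(f-g)\le1$, Cauchy-Schwarz shows that the discarded part of $A(f-g)$ has squared norm at most $b^2/2$.

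(2) Draw $s_0\sim\nu$ and run any fixed policy. Stop at an independent time $t$ with probability $(1-\gamma)\gamma^t$, and put $x=(s_t,a_t)$. Telescoping gives $\mathbb E[BV(x)\mid s_0]=-(1-\gamma)V(s_0)$. Let $\nu'$ be the law of $x$, and let $\sigma'(x)=-\mathbb E[\sigma(s_0)\mid x]$.

(3) Draw $x=(s,a)\sim\nu$ and a next state $s'$. Output $(s,-\sigma(x))$ or $(s',\gamma\sigma(x))$ with equal probability. Let $\nu'$ be the law of the output state, and let $\sigma'$ be the conditional mean of the output vector given that state. ∎

### A.4 Proof of Lemma A.3

**Lemma A.3.** *Take the input and parameters of Algorithm 1, with $\operatorname{osc}f\le1$ on $\mathcal F$. There are $h:X\to[0,\epsilon/4]$ and smooth $\chi_x:\mathbb R^m\to[0,1]$ such that:*

1. *If $f\in\mathcal F$, $x$ maximizes $f+h$, and $\|y-Af\|\le b/8$, then $\chi_x(y)=1$.*
2. *For each $y$ there is a set $T(y)$ of at most $k$ points such that $\chi_x$ vanishes near $y$ for $x\notin T(y)$. This set is empty if $\|y\|\ge1$.*
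3. *$\|\nabla\chi_x\|\le C/b$ and $\|\nabla^2\chi_x\|\le C/b^2$.*

*Proof.* The set $A\mathcal F$ lies in a ball of radius $1/2$. Choose $f_1,\dots,f_M\in\mathcal F$ whose images form a $b/8$-net of it, with $M\le(9/b)^m$. Draw the $h(x)$ independently from the exponential law with mean $r$. Let $T_i$ be the set of points where $f_i+h$ is within $r$ of its maximum.

If $n\le k$, then $|T_i|\le k$. Otherwise, condition on the indices of the $k$ largest values of $f_i+h$ and on the next largest value $t$. By memorylessness, the top $k$ values are independent, and each is $\max\{t,f_i(x)\}$ plus an exponential variable. The event $|T_i|>k$ requires all of them to be at most $t+r$. Its probability is thus at most $(1-1/e)^k$.

For large $C_0$ we have $M(1-1/e)^{mH}<1/2$. Also $\Pr(\max h>r\ln2n)\le1/2$. We can therefore fix $h\le\epsilon/4$ with $|T_i|\le k$ for all $i$.

Let $Y_x=\{Af: f\in\mathcal F,\ x\text{ maximizes }f+h\}$, and set $\chi_x=0$ if $Y_x$ is empty. We use the regularization of Lasry and Lions (1986), followed by mollification. It approximates any bounded $1$-Lipschitz function on $\mathbb R^m$ uniformly within $\delta$ by a smooth function with gradient at most $C$ and Hessian at most $C/\delta$, independently of $m$.

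Apply this to $\min\{\operatorname{dist}(y,Y_x),1\}$ with $\delta=b/16$. Compose the result with a smooth cutoff that equals $1$ below $3b/16$ and $0$ above $5b/16$. This gives $\chi_x$ satisfying (1) and (3).

For (2), let $T(y)=\{x:\operatorname{dist}(y,Y_x)\le3b/8\}$, which is empty for $\|y\|\ge1$. If it is nonempty, some $i$ has $\|y-Af_i\|\le b/2$. Each $x\in T(y)$ maximizes $f+h$ for some $f\in\mathcal F$ with $\|Af-y\|<b/2$. Separation gives $\operatorname{osc}(f-f_i)\le r$, so $x\in T_i$. ∎

## B Analysis of the dual design

### B.1 Basic estimates

For large $C_0$, the parameter choices and $mb^2\le1$ give
$$2ne^{2-H}\le\lambda,\qquad \kappa^2/\lambda\le4\epsilon/H^2,\qquad \kappa H/b^2=\epsilon/H^3.\tag{3}$$
The Gram matrix of any $k$ of the features has norm at most $2$. By Lemma A.3,
$$|\langle W,\phi(x)\rangle-H\chi_x|\le\tfrac14,\quad \lambda\|W\|\le\tfrac14,\quad \|DW\|\le\frac{CH\sqrt k}{b},\quad \|D^2W\|\le\frac{CH\sqrt k}{b^2}.\tag{4}$$

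Fix any $g$ with $\operatorname{osc}g\le1$. Write $\Theta=\theta-\zeta(\lambda\|\theta\|)W(y)$. Up to an additive constant, $L_g=\eta J+(1-\eta)G$, where
$$J=\langle\Pi(y),Ag\rangle-\tfrac18\|y\|^2,\qquad G=\langle p_\theta,g+h\rangle-\kappa\Lambda(\theta)-\tfrac\lambda2\|\Theta\|^2.$$
Since $\|Ag\|\le1/2$,
$$\nabla J=\tfrac14(Ag-y)\ \text{ if }\|y\|\le1,\qquad \|\nabla J\|\ge\tfrac18\|y\|\ \text{ if }\|y\|\ge1.\tag{5}$$

Define
$$F_x=p_\theta(x)\big(g(x)+h(x)-\langle p_\theta,g+h\rangle-\kappa\big).$$
Then $|F_x|\le2p_\theta(x)$ and $\sum_xF_x=-\kappa$. If $\lambda\|\theta\|<10$, then $\Theta=\theta-W$ and
$$\nabla_\theta G=\sum_xF_x\phi(x)-\lambda\Theta.\tag{6}$$
If $\lambda\|\theta\|\ge10$, then $\lambda\|\Theta\|\ge8$, and $D_\theta\Theta$ is within $1/4$ of the identity. Hence
$$\|\nabla_\theta G\|\ge\tfrac34\lambda\|\Theta\|-2\ge\tfrac12\lambda\|\Theta\|\ge4.\tag{7}$$

### B.2 Proof of Lemma B.1

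**Lemma B.1.** *Let $f\in\mathcal F$, and let $x^*$ maximize $f+h$. Suppose that $\operatorname{osc}g\le1$, $Ag=Af$ and $\|\nabla L_g(z)\|\le\lambda/8$. Then*
$$\langle p_\theta,g+h\rangle\ge g(x^*)+h(x^*)-\kappa.$$
*If $g=f$, then also $\nabla^2L_f(z)\preceq-\frac\lambda4I$.*

*Proof.* We have $\|\nabla_\theta G\|\le\lambda/4$. So (7) is excluded and (6) applies. Put $u_x=\langle\theta,\phi(x)\rangle$ and $T=T(y)$. Take the inner product of (6) with $\phi(x)$. Using $\sum_x|F_x|\le2$ and then (4), we get
$$|F_x-\lambda\langle\Theta,\phi(x)\rangle|\le\tfrac34\lambda,\qquad |u_x-H\chi_x-F_x/\lambda|\le1.\tag{8}$$

*Step 1: if some $F_x$ is positive, then $|F_x|\le2\lambda H$ for all $x$.* Let $F^+>0$ be the largest value, attained at $x^+$. For any $x$ with $F_x<0$, (8) gives
$$|F_x|\le2e^{u_x-u_{x^+}}\le2\exp\big(H+2-(|F_x|+F^+)/\lambda\big).$$
If $|F_x|>2\lambda H$, the right side is at most $\lambda$ by (3), a contradiction. If $F^+>2\lambda H$, the negative values have total magnitude at most $2ne^{2-H}\le\lambda$. This contradicts $\sum_xF_x<0$.

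*Step 2: the reading is accurate.* If no $F_x$ is positive, then $\sum_x|F_x|=\kappa$. Otherwise Step 1 gives $\sum_{x\in T}|F_x|\le2kH\lambda=\kappa/2$. In both cases, (8) yields
$$\sum_{x\in T}\lambda|\langle\Theta,\phi(x)\rangle|\le2\kappa.\tag{9}$$
Therefore
$$\|\nabla_yG\|=\Big\|H\sum_{x\in T}\lambda\langle\Theta,\phi(x)\rangle\nabla\chi_x\Big\|\le\frac{C\kappa H}b=\frac{C\epsilon b}{H^3}.$$
For large $C_0$ it follows that $\|\nabla J\|\le b/32$. By (5), $\|y\|<1$ and $\|y-Af\|\le b/8$. Hence $\chi_{x^*}(y)=1$.

*Step 3: $F_{x^*}\le0$.* Suppose not. Then $u_{x^*}\ge H-1$ by (8), and $\sum_{x\in T}|F_x|\le\kappa/2$ by Step 1. Each $x\notin T$ with $F_x<0$ has $u_x\le1$. These points have total $|F_x|$ at most $2ne^{2-H}\le\lambda<\kappa/2$. This contradicts $\sum_xF_x=-\kappa$ and proves the first claim.

*Step 4: the Hessian.* If $g=f$, then $x^*$ maximizes $g+h$, so Step 3 implies $F_x\le0$ for every $x$. Let $\bar\phi=\mathbb E_{p_\theta}\phi$. The second derivative of $G$ in the direction $(\dot y,\dot\theta)$ is
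$$\sum_xF_x\langle\dot\theta,\phi(x)-\bar\phi\rangle^2-\lambda\|\dot\theta-DW\dot y\|^2+\lambda\langle\Theta,D^2W[\dot y,\dot y]\rangle.$$
The first term is nonpositive. By (4), the second is at most $-\frac\lambda2\|\dot\theta\|^2+C\kappa Hb^{-2}\|\dot y\|^2$. By (9) and Lemma A.3(3), the third is at most $C\kappa Hb^{-2}\|\dot y\|^2$.

The term $\eta J$ contributes $-\frac\eta4\|\dot y\|^2$. By (3), for large $C_0$ the second derivative of $L_f$ is at most $-\frac\eta8\|\dot y\|^2-\frac\lambda4\|\dot\theta\|^2$. Since $\lambda\le\eta/2$, the claim follows. ∎

### B.3 Proof of Lemma B.2

**Lemma B.2.** *The function $\Omega$ is nonnegative and tends to infinity with $\|z\|$. For every $f\in\mathcal F$ and every $z$,*
$$L_f^\star\ge\max f-\epsilon,\qquad L_f^\star-L_f(z)\le C\big(H+\|\nabla L_f(z)\|^2/\lambda\big).$$

*Proof.* Put $t=\|\Theta\|$. The function $\Lambda$ is $1$-Lipschitz, and $0\le\Lambda(\zeta W)\le2H$ by (4). Hence
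$$-\frac{\kappa^2}{2\lambda}\le\frac\lambda2t^2-\kappa t\le\kappa\Lambda(\theta)+\frac\lambda2t^2\le1+\lambda t^2.\tag{10}$$
Together with (3) and $h\le\epsilon/4$, this proves the claims about $\Omega$.

For accuracy, let $x^*$ maximize $f+h$. Take $y=Af$ and $\theta=W(y)+H\phi(x^*)$. Then $\lambda\|\theta\|\le1$ and $u_{x^*}\ge2H-1$, while $u_x\le H+1$ for $x\ne x^*$. So $p_\theta(x^*)\ge1-\lambda$ and $\Lambda(\theta)\le3H$. Also $\langle q_y,f\rangle-\|y\|^2/8\ge\mathbb E_\nu f\ge\max f-1$. Thus
$$L_f(z)\ge\max f-\eta-\epsilon/2-2\lambda-3\kappa H-\lambda H^2\ge\max f-\epsilon.$$

Now let $z$ be arbitrary. Since $L_f^\star\le\max f$, (10) gives
$$L_f^\star-L_f(z)\le3+\eta\|y\|^2+\lambda t^2.$$
If $\|y\|\ge1$, then $W$ vanishes near $y$. So (5) gives $\eta\|y\|^2\le1+64\|\nabla L_f\|^2/\eta$ in all cases.

If $\lambda\|\theta\|\ge10$, then (7) gives $\lambda t^2\le4\|\nabla_\theta G\|^2/\lambda$. Otherwise, pairing (6) with $\Theta$ gives
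$$\lambda t^2\le\operatorname{Cov}_{p_\theta}\big(f+h,\ \ln p_\theta-\langle W,\phi\rangle\big)+(\kappa+\|\nabla_\theta G\|)\,t.$$
The covariance is at most $2(\ln n+H+1)\le4H$, because $\mathbb E_{p_\theta}|\ln p_\theta|\le\ln n$. Hence
$$\lambda t^2\le8H+(\kappa+\|\nabla_\theta G\|)^2/\lambda.$$
We conclude using (3), $\lambda\le\eta$ and $\|\nabla_\theta G\|\le2\|\nabla L_f\|$. ∎

### B.4 Proof of Theorem 5.3

By Lemma A.2(1), after dividing $b$ by $\sqrt2$ we may assume $mb^2\le1$. Run Algorithm 1.

Where $\|\nabla L_f\|\le\lambda/8$, Lemmas A.1 and B.1 give $L_f^\star-L_f\le2\|\nabla L_f\|^2/\lambda$. Elsewhere, Lemma B.2 gives $L_f^\star-L_f\le CH\|\nabla L_f\|^2/\lambda^2$. So PL holds with
$$\mu=c\lambda^2/H\ge c\,\epsilon^2b^8/H^{13}.$$
Accuracy is part of Lemma B.2. The number of parameters is $m+O(\lambda^{-2}\ln n)$.

The Hessian of $\frac\lambda2\|\Theta\|^2$ has norm at most $\lambda\|D\Theta\|^2+\lambda\|\Theta\|\|D^2\Theta\|$. We have $D^2\Theta=0$ unless $\lambda\|\theta\|\le20$. So (4) bounds this norm by $CH\sqrt k/b^2=\tilde O(b^{-3})$. All other terms of $L_f$ have Hessians of norm $O(1)$.

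Finally, the scores of $q_y$ and $p_\theta$ are at most $2$ on their supports, and so is the score of their mixture. Substituting $z/2$ for $z$ makes the score at most $1$ and divides $\mu$ by $4$. ∎

## C Analysis for critic classes

### C.1 Proof of Lemma C.1

**Lemma C.1.** *Under Assumptions 5.1 and 5.2, every $(\mu,\epsilon)$-PL design for $\mathcal F_{\mathcal V}$ yields a probe on $X$ of dimension $d_z$ with*
$$\|ABV\|\ge\tfrac23\sqrt\mu\,\operatorname{osc}(BV)\quad\text{for all }V\in\mathcal V.$$

*Proof.* Let $z_0$ maximize $L_R$. Put $\nu=\rho_{z_0}$ and $\sigma=\nabla_z\ln\rho_{z}|_{z=z_0}$. This is a probe, and $\nabla L_{R+g}(z_0)=Ag$ for every $g$.

Take a nonconstant $V\in\mathcal V$. Scale it and choose its sign so that $g=BV$ has $\operatorname{osc}g=3/4$ and $\max g-\mathbb E_\nu g\ge3/8$. Since $\Omega\ge0$,
$$L^\star_{R+g}-L_{R+g}(z_0)\ge\max(R+g)-\epsilon-\mathbb E_\nu(R+g)\ge\tfrac38-\tfrac18-\tfrac18.$$
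The PL inequality gives $\|Ag\|^2\ge\mu/4$. The claim follows by homogeneity. ∎

### C.2 Proof of Theorem 5.1

Lemma C.1, Lemma A.2(3) and (2) give $\beta(\mathcal V)\ge(1-\gamma)\sqrt\mu/3$. This is the upper bound.

For the lower bound, take a probe on $\mathcal S$ that attains at least half of $\beta(\mathcal V-\mathcal V)$. Transfer it to $X$ by Lemma A.2(2). By (2), the result $(r,b)$-separates $\mathcal F_{\mathcal V}$ with
$$r=\frac{\epsilon}{4\ln2n},\qquad b=\frac{(1-\gamma)\,\beta(\mathcal V-\mathcal V)\,r}{4}.$$
Theorem 5.3 completes the proof. ∎

### C.3 Proof of Theorem 5.2

*Upper bound on $\mu$.* Take the probe of Lemma C.1 and put $a=\frac23\sqrt\mu$. By (2), the functions $BV-\mathbb E_\nu BV$ with $V\in\mathcal V$ contain a linear space $\mathcal E$ of dimension $d$. On this space,
$$\|Ag\|\ge a\operatorname{osc}g\ge a\|g\|_\infty .$$
In particular, $d_z\ge d$.

Let $S$ be the orthogonal projection onto $A\mathcal E$ followed by $(A|_{\mathcal E})^{-1}$. Then $\|Sv\|_\infty\le\|v\|/a$, and $g=\sum_x\nu(x)g(x)\,S\sigma(x)$ for $g\in\mathcal E$. Taking the trace of this identity gives
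$$d=\sum_x\nu(x)\,(S\sigma(x))(x)\le1/a.$$
Hence $\mu\le9/(4d^2)$.

*Construction.* The space spanned by $\mathbf 1$, $R$ and $B\mathcal V$ has dimension at most $d+2$. By Kiefer and Wolfowitz (1960), some distribution $\nu_0$ satisfies $\|g\|_\infty^2\le(d+2)\mathbb E_{\nu_0}g^2$ on this space. Let $\nu$ be the average of $\nu_0$ and the uniform distribution, and put $D=2(d+2)$. Let $\varphi$ be an $L^2(\nu)$-orthonormal basis of the mean-zero functions in the space. Then $\|\varphi(x)\|^2\le D$.

Set $\eta=\epsilon/2$, $\tau=\epsilon/(2\ln2n)$ and $g_z=\tau\langle z,\varphi\rangle/(2\sqrt D)$. Thus
$$\operatorname{osc}g_z\le\tau\|z\|,\qquad\operatorname{Var}_\nu g_z=\tau^2\|z\|^2/(4D).\tag{11}$$
Let $p_z\propto e^{g_z/\tau}$ and $q_z\propto\nu e^{g_z}$. Let $\delta(z)$ be the distance from $z$ to the convex set $Z_0=\{z:\operatorname{osc}g_z\le1\}$. Define $\rho_z=(1-\eta)p_z+\eta q_z$ and
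$$\Omega(z)=(1-\eta)\tau\,\mathrm{KL}(p_z\|\mathrm{unif})+\eta\,\mathrm{KL}(q_z\|\nu)+\tfrac\tau2\delta(z)^2.$$
The scores are at most $1$ by (11).

Up to a constant, each $f\in\mathcal F_{\mathcal V}$ equals $g_{z_f}$ for some $z_f\in Z_0$. The Gibbs variational identity gives
$$L_f(z_f)-L_f(z)=(1-\eta)\tau\,\mathrm{KL}(p_z\|p_{z_f})+\eta\,\mathrm{KL}(q_z\|q_{z_f})+\tfrac\tau2\delta(z)^2.$$
So $z_f$ is the maximizer, and $L_f^\star\ge\max f-\tau\ln n-\eta\ge\max f-\epsilon$. Put $v=z_f-z$. Hoeffding's lemma and (11) give $L_f^\star-L_f(z)\le\tau\|v\|^2$. Differentiating along $v$ and using the convexity of $Z_0$, we get
$$\langle\nabla L_f(z),v\rangle\ge\eta\operatorname{Var}_{q_z}g_v+\tau\,\delta(z)^2.$$

Let $t=\operatorname{osc}g_z$. There are two cases.

- If $t\le2$, then $q_z\ge e^{-2}\nu$. The first term is then at least $\eta\tau^2\|v\|^2/(30D)$.
- If $t>2$, then $\delta(z)\ge(t-1)/\tau$ and $\sqrt{\operatorname{Var}_\nu g_v}\le(t+1)/2\le3(t-1)/2$. Hence $\delta(z)\ge\|v\|/(3\sqrt D)$, and the second term obeys the same lower bound.

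So $\|\nabla L_f\|\ge\eta\tau^2\|v\|/(30D)$, and PL holds with $\mu=\eta^2\tau^3/(1800D^2)$.

For smoothness, consider a tilt $p\propto\pi e^{sg}$ of a base distribution $\pi$, or of any fixed reweighting of it. The second derivative of $\mathrm{KL}(p\|\pi)$ in $s$ is
$$\operatorname{Var}_pg+\operatorname{Cov}_p\big(\ln(p/\pi),(g-\mathbb E_pg)^2\big).$$
When $\pi\ge1/(2n)$, this is $O((\operatorname{osc}g)^2\ln2n)$. By (11) and $\tau\ln2n\le1$, all terms of $L_f$ have $O(1)$-Lipschitz gradients. ∎

## D Analysis of the examples

### D.1 Proof of Theorem 5.4

The actions are $0,\dots,N-1$ and code actions $c_0,\dots,c_j$. Define
$$f_i=(1-\xi)\mathbf 1_i+\frac\xi8\sum_{l=1}^j\operatorname{bit}_l(i)\,\mathbf 1_{c_l},\qquad f_{i,i'}=f_i+\mathbf 1_{i'}\quad(i'\ne i).$$
Let $\mathcal G$ consist of all these functions. With one state, the residual equals the reward up to a constant.

(1) By inequality (1), the uniform probe on the code actions separates $\{f_i\}$ at every scale, with $b=\xi/(16(j+1))$. Run Algorithm 1 on $\{f_i\}$ with $\epsilon=\xi$. The maximizer of $f_i+h$ is $i$, and $Af_{i,i'}=Af_i$.

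For $g=f_i$ or $g=f_{i,i'}$, Lemma B.1 shows that $\|\nabla L_g\|\le\lambda/8$ implies
$$\langle p_\theta,g\rangle\ge1-\xi-\xi/4-\kappa.$$
Hence $\langle\rho_z,g\rangle\ge1-2\xi$. The size, smoothness and rescaling are as in Appendix B.4.

(2) Take a $(\mu,1/8)$-PL design, and let $z_i$ maximize $L_{f_i}$. Accuracy gives $\langle\rho_{z_i},f_i\rangle\ge3/4$, so $\rho_{z_i}(i)\ge1/2$ for every $i$.

Choose $i$ with the smallest $L^\star_{f_i}$. Then choose $i'\ne i$ with $\rho_{z_i}(i')\le1/(N-1)$. For $g=f_{i,i'}$,
$$L_g^\star\ge L_g(z_{i'})\ge L^\star_{f_{i'}}+\xi\rho_{z_{i'}}(i')-\xi/8\ge L^\star_{f_i}+3\xi/8.$$
On the other hand, $L_g(z_i)\le L^\star_{f_i}+\xi/8$, and
$$\|\nabla L_g(z_i)\|=\|\nabla_z\rho_{z_i}(i')\|\le1/(N-1).$$
The PL inequality at $z_i$ gives $\mu\xi/4\le1/(2(N-1)^2)$. ∎

### D.2 Proof of Proposition 6.1

On the integers, $(s-s_0+1)_+-2(s-s_0)_++(s-s_0-1)_+$ is the indicator of $s_0$. Every probe has $\|A\mathbf 1_{s_0}\|\le\nu(s_0)\le1/N$ for some $s_0$. This proves the ReLU claim.

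For sine networks, put $K=2w+1$ and $D=K^3$. If $N<8D$, the uniform probe on all states suffices. So assume $N\ge8D$. A sine network plus a constant has the form $V(s)=\sum_{l\le K}c_l\upsilon_l^s$ with $|\upsilon_l|=1$. Normalize it so that $\max_{\mathcal S}|V|=|V(s_0)|=1$.

Let $\varrho=1-1/K$ and
$$Q(\upsilon)=(1-\upsilon)\sum_{i<K^2}(\varrho\upsilon)^i.$$
Then $Q(0)=1$ and $Q(1)=0$. On the unit circle,
$$|Q|\le\frac{2(1+\varrho^{K^2})}{1+\varrho}\le(1+1/K)^2.$$
For an integer $t$, write $\prod_lQ(\upsilon/\upsilon_l^t)=\sum_{i=0}^Da_i\upsilon^i$. Then $a_0=1$ and $|a_i|\le e^2<8$. The product vanishes at every $\upsilon_l^t$, so $\sum_ia_iV(s_0+it)=0$. Hence $|V(s_0+it)|>1/(8D)$ for some $1\le i\le D$.

At least $N/(4D)$ nonzero values of $t$ keep $s_0+Dt$ in $\mathcal S$. Each state arises from at most $D$ pairs $(i,t)$. So the set $\{s:|V(s)|>1/(8D)\}$ has density at least $1/(4D^2)$.

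This set is determined by the signs of $2N$ polynomials of degree at most $N+1$ in $4w+1$ real variables. By Warren's theorem, $M$ polynomials of degree at most $\Delta$ in $v\le M$ variables have at most $(C\Delta M/v)^v$ sign patterns. There are thus only $N^{O(w)}$ such sets. By random sampling, some $U$ of size $O(D^2w\ln N)$ meets all of them.

Apply this to a nonconstant network $V$ minus its mean on $U$. By (1), the uniform probe on $U$ satisfies
$$\|AV\|\ge\frac{\operatorname{osc}V}{16D|U|}\ge\frac{c\operatorname{osc}V}{w^{10}\ln N}.\qquad∎$$
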